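# Which Model Maximizes the Joint Concordance Index?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint concordance index of Ahuja and van der Schaar rewards a competing risks model for predicting a subject's event type and ranking that subject correctly. We ask which model it selects when all models compete. If the subdistribution hazards do not cross, as in the Fine–Gray model, the winner is the equilibrium of a congestion game among the event types, and it solves a concave program. It deliberately predicts less likely events, but retains 3/4 of the best accuracy on comparable pairs. In Fine–Gray populations we find, for every number of event types, the exact fraction of the maximal index that the true model is guaranteed. It is 3/5 for two types and decreases to 3/8. Adding one informative covariate can lower the index of a correct model by the same factor. If we assume only that the cumulative incidence functions do not cross, the true model still maximizes accuracy and every event-specific concordance, yet maximizing joint concordance is NP-hard.

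## I. Introduction

### A. Motivation

The joint concordance index was introduced in [1] for two tasks.

1. **Model selection.** Among several competing risks models, one chooses the model with the largest index.
2. **Variable importance ranking.** A covariate is judged by the change in the index when it is removed.

Both uses depend on what the index rewards. Proposition 1 of [1] shows that the index is not a function of accuracy and the event-specific concordances. Its proof exhibits two models made of pure noise, one scoring 1/3 and the other 3/8. A model can therefore gain joint concordance without gaining information. We ask how large the gain can be, which model achieves it, and what that model sacrifices.

### B. Contributions

We characterize the maximizer when the subdistribution hazards are ordered (Proposition 1). Our main result is the exact worst-case ratio between the maximal index and that of the true model (Proposition 2). We obtain it for every number of event types, both in Fine–Gray populations and in arbitrary populations with small risks. We then bound the accuracy lost by the maximizer (Proposition 3), show that a slightly weaker ordering assumption makes the maximization NP-hard (Proposition 4), and derive a consequence for variable importance (Proposition 5).

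## II. Joint Concordance and the Limitations of Existing Results

### A. Definition

A subject has covariates $X$, event time $T$ and event type $D\in\{1,\dots,K\}$, where $K\ge2$. Fix a horizon $t$ with $\Pr(T\le t)>0$. The cumulative incidence functions (CIFs) $F_d(s|x)=\Pr(T\le s,D=d\mid X=x)$ are assumed continuous and zero at $s=0$. Write $p_d(x)=F_d(t|x)$. Primes denote an independent second subject. We study the population index, which does not involve censoring.

A model $M$ gives a subject scores $M(1),\dots,M(K)$ and a predicted type, or *label*, $c\in\arg\max_d M(d)$. As in the examples of [1], it may be randomized: it can use $X$ and an independent uniform variable $U$ attached to the subject. Its joint concordance is

$$\mathcal{JC}(M)=\Pr\big(M(D)>M'(D),\ c=D\ \big|\ T\le t,\ (T<T'\text{ or }D\ne D')\big).$$

Let $\mathcal A^*(M)$ be the probability of $c=D$ under the same conditioning. This is the factor called Accuracy\* in [1]. Define

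$$w_d(x,x')=\int_0^t\big(1-F_d(s|x')\big)\,dF_d(s|x),\qquad Z=\sum_d E\,w_d(X,X').$$

Then $\mathcal A^*(M)=E[w_c(X,X')]/Z$ and $\mathcal{JC}(M)=N(M)/Z$, where

$$N(M)=E\big[w_c(X,X')\,I(M(c)>M'(c))\big].$$

Put $\mathcal{JC}^*=\sup_M\mathcal{JC}(M)$. The *true model* $M^0$ uses a label $b(x)\in\arg\max_d p_d(x)$ and ranks subjects by $p_d$ for event $d$. It breaks ranking ties by $U$, so it is not penalized for them.

We use three conditions, each imposed for all $d$ on $[0,t]$.

- **(FG) Fine–Gray [3].** The subdistribution hazard $h_d(s|x)=-\partial_s\log(1-F_d(s|x))$ has the form $\theta_d(x)\lambda_d(s)$, with $\theta_d\ge0$ arbitrary.
- **(OH) Ordered hazards.** If $p_d(x)\ge p_d(x')$, then $h_d(\cdot|x)\ge h_d(\cdot|x')$ almost everywhere.
- **(NC) Non-crossing CIFs.** If $p_d(x)\ge p_d(x')$, then $F_d(\cdot|x)\ge F_d(\cdot|x')$.

The first two include absolute continuity of the CIFs and $p_d<1$. Thus (FG) implies (OH), which implies (NC).

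### B. Limitations of the existing results

Existing optimality results for concordance treat one event at a time. The concordance index can prefer a wrong model to the true $t$-year risks [4], while its time-dependent version is maximized by the hazard [5]. Nowak-Vila, Elgui and Robin [6] study its maximizers and show that, when survival curves do not cross, their natural order is optimal. The same argument applies to the event-specific concordance of [2]; see (3) in the Appendix.

Under (NC), therefore, $M^0$ maximizes all the event-specific concordances. It also maximizes the accuracy $\Pr(c=D\mid T\le t)$. These facts do not identify the maximizer of the joint index, because the labels and the rankings interact.

Optimal predictors and worst-case losses are known for other non-decomposable metrics, such as the F-measure [7] and functions of the confusion matrix [8]. Those results do not cover joint concordance, which also depends on ranks and event times.

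## III. The Maximizer of Joint Concordance

### A. Naive solution

The obvious candidate is $M^0$. However, a subject earns credit only in the ranking that belongs to its own label. In every other ranking it can only obstruct other subjects, so it should be moved to the bottom. Once this is done, two subjects obstruct each other only if they share a label. A popular label becomes congested, and it pays to give some subjects a less likely one.

### B. Characterization

A *label rule* $z$ assigns a probability vector $(z_1(x),\dots,z_K(x))$ to each $x$. The *sorted model* $M^z$ draws its label from $z(X)$. For event $d$, it puts the subjects labelled $d$ first and orders them by $p_d$. Define

$$k_d(x,x')=\min\{w_d(x,x'),w_d(x',x)\},\qquad \langle y,z\rangle=\sum_dE\big[y_d(X)z_d(X')k_d(X,X')\big],$$

$$\Psi(z)=\sum_dE\big[z_d(X)w_d(X,X')\big]-\tfrac12\langle z,z\rangle,\qquad \phi^z_d(x)=E\big[w_d(x,X')-z_d(X')k_d(x,X')\big].$$

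The quantity $\phi^z_d(x)$ is the reward for label $d$, less a charge for congestion.

**Proposition 1. The optimal model.**

1. Under (NC), $Z\cdot\mathcal{JC}^*=\max_z\Psi(z)$, and $M^z$ is optimal for every maximizer $z$.
2. Under (OH), $\Psi$ is concave. A rule $z$ maximizes it if and only if, almost surely,
$$z_d(X)>0\ \Longrightarrow\ \phi^z_d(X)=\max_j\phi_j^z(X).\tag{1}$$
3. Suppose (FG) holds and $(p_1(X),\dots,p_K(X))$ has a density on $\mathbb R^K$. Then the optimal rule is deterministic and almost surely unique. It has the form $\arg\max_d f_d(p_d(x))$ for nondecreasing functions $f_d$ that depend on the population.

All proofs are deferred to the Appendix.

Condition (1) is the equilibrium condition of a congestion game with potential $\Psi$, as in traffic assignment [9]. For rare events, $k_d$ is approximately $\min(p_d(x),p_d(x'))$. Skutella [10] used the positive semidefiniteness of such kernels in machine scheduling. Here we show that ordered hazards preserve this property at any level of risk.

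### C. Relationship with the true model and with accuracy

Define

$$R_K=\begin{cases}\dfrac{25K-10}{9K+6},&2\le K\le6,\\[2mm]\dfrac{8K-13}{3K-3},&K\ge6.\end{cases}$$

**Proposition 2. The optimal model vs. the true model.** The supremum of $\mathcal{JC}^*/\mathcal{JC}(M^0)$ equals

1. $R_K$, over all populations with $K$ event types that satisfy (FG);
2. $8/3$, over all $K$ and all populations that satisfy (NC);
3. $(2-1/K)/(1-\epsilon)$, over all populations with $K$ event types in which every $p_d(x)\le\epsilon$, for any given $0<\epsilon\le1/K$.

Part 3 has no ordering assumption, so its bound also covers cause-specific Cox populations with small risks. Table I lists the values in part 1.

*Table I. Sharp lower bound on $\mathcal{JC}(M^0)/\mathcal{JC}^*$ under (FG).*

| $K$ | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $1/R_K$ | 3/5 | 33/65 | 7/15 | 51/115 | 3/7 | 3/8 |

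In the other direction, the maximizer loses only a limited amount of accuracy.

**Proposition 3. Accuracy of the optimal model.** Under (OH), every model $M$ that maximizes joint concordance satisfies

$$\mathcal A^*(M)\ge\tfrac34\sup_{\tilde M}\mathcal A^*(\tilde M).$$

No larger constant holds for all $K$, even under (FG).

This is the constant of Roughgarden and Tardos [11] for selfish routing. Once concavity is known, it follows by the variational argument of Correa, Schulz and Stier-Moses [12].

### D. Computing the maximizer

Call a population *explicit* if it has finitely many covariate values and piecewise linear CIFs, with all probabilities and breakpoints given as rational numbers.

**Proposition 4. Ordered hazards vs. non-crossing CIFs.**

1. Under (OH), $\mathcal{JC}^*$ is computable in polynomial time for explicit populations. For any population satisfying (OH), start from any rule $z^0$ and set
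$$z^{n+1}=\tfrac n{n+2}z^n+\tfrac2{n+2}y^n,$$
where $y^n$ selects a label maximizing $\phi^{z^n}_d(x)$. Then $\max\Psi-\Psi(z^n)\le2/(n+2)$ for $n\ge1$.
2. Under (NC), computing $\mathcal{JC}^*$ for explicit populations is NP-hard, even when $K=2$.

The iteration is the Frank–Wolfe method [13], also used in [8]. In part 2 the best ranking for each event is known in advance. The difficulty therefore does not come from the cyclic preferences studied in [6]. It comes from scoring labels and rankings jointly.

### E. Variable importance ranking

**Proposition 5. An informative covariate can lower the index.** Under (FG), the true model given a subvector of $X$ has joint concordance at most $R_K\,\mathcal{JC}(M^0)$. The factor $R_K$ is approached by deleting a single informative binary covariate whose prevalence tends to zero.

Thus the change in joint concordance used for backward elimination can be large and have the wrong sign, even when both models are exactly correct.

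## IV. Examples

**Example 1: no covariates.** Let $g(p)=p-p^2/2$. Here $w_d=k_d=g(p_d)$, so

$$\Psi(z)=\sum_dg(p_d)\,(z_d-z_d^2/2).$$

For $K=2$, put $\pi=g(p_1)/Z$, the probability that a comparable pair concerns event 1. The optimum is $z_1=\pi$, with $\mathcal{JC}^*=(1-\pi+\pi^2)/2$. The index therefore rewards probability matching. At $\pi=1/2$, the value $3/8$ found in [1] is the global maximum, whereas the true model scores $1/4$.

**Example 2: the worst case.** The covariate is a group $G\in\{1,\dots,K\}$. Group 1 has probability $1-u$ and each other group has probability $u/(K-1)$, where

$$u=\min\Big\{1,\frac{4(K-1)}{3K+2}\Big\}.$$

Take a Fine–Gray population in which everyone has $p_1=1/2$, group $d\ge2$ has $p_d=1/2-\eta$, and all other risks are zero. Here $\eta>0$ is small.

The true model labels everyone 1. Its competitor uses the label $G$ and, for event $d$, ranks group $d$ first, breaking ties by $U$. For $K=2$ and $\eta\to0$, the two models score $6/19$ and $10/19$. Group 1 disappears at $K=6$, which explains the two formulas for $R_K$.

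## V. Conclusion

Joint concordance rewards a model for spreading its labels across event types as well as for predicting well. Under ordered hazards, the resulting compromise is a congestion equilibrium. In Fine–Gray populations it can beat the true model by any factor below $R_K$, and never by more than $R_K$. These are worst-case population results, and we have not measured the gap on clinical data. The constants $8/3$ and $3/4$ are sharp over all $K$; we have not determined their analogues for fixed $K$.

## Appendix

Integration by parts gives

$$w_d(x,x')+w_d(x',x)=p_d(x)+p_d(x')-p_d(x)p_d(x')\le1.\tag{2}$$

Also, $w_d(x,x')\le p_d(x)$ and $w_d(x,x)=g(p_d(x))$, and $g$ is increasing on $[0,1]$. Under (NC), comparing integrands shows that $p_d(x)\ge p_d(x')$ implies

$$w_d(x,x')\ge g(p_d(x))\ge g(p_d(x'))\ge w_d(x',x).\tag{3}$$

For a model that gives labels $c,c'$ to the two subjects, put

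$$V_1=w_c(X,X'),\qquad V_2=w_{c'}(X',X),\qquad V=\begin{cases}\max(V_1,V_2),&c=c',\\V_1+V_2,&c\ne c'.\end{cases}$$

When $c=c'$, at most one subject outranks the other for that event. Symmetrizing $N$ therefore gives, in every population,

$$2N(M)\le EV.\tag{4}$$

### Proof of Proposition 1

*Part 1.* We have $V=V_1+V_2-I(c=c')k_c(X,X')$. Hence $EV=2\Psi(z)$, where $z_d(x)=\Pr(c=d\mid X=x)$, and so $N(M)\le\Psi(z)$.

To construct $M^z$, split $U$ into two independent uniform variables. Use one to draw $c$ from $z(X)$. Use the other to form the randomized probability integral transform $r_d\in[0,1]$ of $p_d(X)$. Set $M(d)=I(c=d)(1+r_d)/2$.

The largest score is at $c$. A pair with different labels earns both $V_1$ and $V_2$. By (3), a pair with equal labels earns the larger one. Thus $N(M^z)=\Psi(z)$.

The label rules form a weakly compact subset of $L^2$. Bounded kernels define compact operators, so $\Psi$ is weakly sequentially continuous and attains its maximum.

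*Part 2.* Write $S_d=1-F_d$. Then

$$w_d(x,x')=\int_0^tS_d(s|x)S_d(s|x')h_d(s|x)\,ds.$$

Under (OH), the same subject has the smaller hazard at almost all times. The minimum defining $k_d$ can therefore be taken inside the integral:

$$k_d(x,x')=\int_0^t\!\!\int_0^\infty\big[S_d(s|x)I(h_d(s|x)>r)\big]\big[S_d(s|x')I(h_d(s|x')>r)\big]\,dr\,ds.$$

This is a Gram kernel. Hence $\langle\cdot,\cdot\rangle$ is positive semidefinite and $\Psi$ is concave. For rules $y,z$ and $\gamma\in[0,1]$,

$$\Psi(z+\gamma(y-z))=\Psi(z)+\gamma\sum_dE[\phi_d^z\,(y_d-z_d)]-\tfrac{\gamma^2}2\langle y-z,y-z\rangle.\tag{5}$$

So $z$ is optimal exactly when the linear term is nonpositive for every $y$. This is (1).

*Part 3.* Under (FG), changing the time variable to the normalized cumulative baseline hazard gives $w_d(x,x')=W(p_d(x),p_d(x'))$, where

$$W(p,r)=\int_{s=0}^1(1-r)^s\,d\{1-(1-p)^s\}.\tag{6}$$

The function $W$ is the same for all events and is nonincreasing in $r$. By (2), $W(p,r)=r+p(1-r)-W(r,p)$, so it is strictly increasing in $p$.

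For an optimal $z$, we have $\phi_d^z(x)=f_d(p_d(x))$, where, with $P=p_d(X')$,

$$f_d(p)=E\Big[(1-z_d(X'))\,W(p,P)+z_d(X')\big(W(p,P)-W(P,p)\big)_+\Big].$$

Each $f_d$ is nondecreasing. It is strictly increasing unless $z_d=1$ almost surely, which can hold for at most one $d$. By the density assumption and Fubini's theorem, the numbers $f_d(p_d(X))$ are almost surely distinct. By (1), every optimal rule is then deterministic and has the stated form. The average of two optimal rules is optimal, hence deterministic, so the two agree. ∎

### Proof of Proposition 2

Fix a model $M$ and condition on $(X,U,X',U')$ with $U\ne U'$. Let $b,b'$ be the labels given by the true model, and put

$$m=p_b(X),\quad m'=p_{b'}(X'),\quad q=p_c(X),\quad q'=p_{c'}(X'),\quad \mu=\min\{\max(m,m'),\tfrac12\}.$$

Let $\tau$ be the amount the true model earns on this pair. It includes $w_b(X,X')$ if the first subject outranks the second for event $b$, and $w_{b'}(X',X)$ if the second outranks the first for event $b'$. Thus $E\tau=2N(M^0)$. By (4), it suffices for the upper bounds to compare $EV$ with $E\tau$.

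The subject with the lexicographically larger $(m,U)$ always earns its term. Under (NC), (3) therefore gives

$$\tau\ge g(\max(m,m'))\ge g(\mu)\ge\tfrac34\mu,\qquad\text{and hence}\qquad g(\mu)+\tfrac12\mu\le\tfrac53\tau.\tag{7}$$

We record two facts under (NC). Both also hold with the subjects exchanged.

- **(A)** If $c\ne b$, then $V_1\le q\le\mu$. This follows from $q\le m$ and $q+m\le1$.
- **(B)** If $c=b$, then $V_1\le\tau$. Indeed, if $q>p_c(X')$, the true model earns $V_1$. Otherwise $V_1\le g(q)\le\tau$ by (3) and (7).

**Upper bound in part 2.** By (A), (B) and (7), both $V_1$ and $V_2$ are at most $4\tau/3$. Hence $V\le8\tau/3$.

**Upper bound in part 1.** We reduce the problem to a quadratic inequality for the distribution of the labels.

*Step 1: two consequences of (FG).* First, (B) extends as follows.

- **(B′)** If $c\in\{b,b'\}$, then $V_1\le\tau$.

The new case is $c=b'$, where $V_1=W(q,m')$. If $q\le m'$, then $V_1\le g(q)\le\tau$. Otherwise $m\ge q>m'\ge p_b(X')$, and the true model earns $W(m,p_b(X'))\ge W(q,m')$.

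Second, for $r\le\frac12$ and $s\in[0,1]$, we have $s(1-r)^{s-1}\le s2^{1-s}\le1$. Differentiating (6) gives $-\partial_rW(\mu,r)\le\mu\le\frac12$. Therefore

$$W(\mu,r)\le g(\mu)+\tfrac12(\mu-r)\qquad(0\le r\le\mu).\tag{8}$$

*Step 2: bounds for one pair.* Put

$$\rho=\min(q,q',\tfrac12),\qquad \xi=\tau-\tfrac34\rho,\qquad e=I(c\in\{b,b'\})+I(c'\in\{b,b'\}).$$

Since $\rho\le\mu$, (7) gives $\xi\ge0$, or equivalently $\frac12\rho\le\frac23\tau$. We claim the following bounds.

| Case | Bound on $V$ |
|---|---|
| (a) $c=c'$ | $\frac53\tau-\frac12\rho=\frac34\rho+\frac53\xi$ |
| (b) $c\ne c'$, $e=0$ | $\frac43\tau+\rho=2\rho+\frac43\xi$ |
| (c) $c\ne c'$, $e\ge1$ | $\frac53\tau+\frac12\rho=\frac74\rho+\frac53\xi$ |
| (d) $c\ne c'$, $e=2$ | $2\tau=\frac32\rho+2\xi$ |

By symmetry, assume $q\ge q'$.

In case (a), $V=V_1=W(q,q')$. If $q>\frac12$, then $c=b$, and (B) gives $V\le\tau\le\frac53\tau-\frac12\rho$. Otherwise $\rho=q'\le q\le\mu$. Then (8) and (7) give $V+\frac12\rho\le g(\mu)+\frac12\mu\le\frac53\tau$.

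In case (b), fact (A) applies to both subjects. Thus $V\le q+q'\le\mu+\rho\le\frac43\tau+\rho$.

Case (d) follows by applying (B′) to both subjects.

In case (c), suppose first that $q'>\frac12$. Then $c=b$ and $c'=b'$, while $p_c(X')$ and $p_{c'}(X)$ are both below $\frac12$. The true model earns both terms, so $V=\tau$. We may therefore assume $\rho=q'$.

If $c\in\{b,b'\}$, then (B′) gives $V\le\tau+\rho\le\frac53\tau+\frac12\rho$. This also settles $q=q'$, after exchanging the subjects if necessary. It remains to treat

$$c\notin\{b,b'\},\qquad c'\in\{b,b'\},\qquad \rho=q'<q\le\mu.$$

- Suppose $p_{c'}(X)\ge q'$. Then $V_2\le g(\rho)$. Since $g(r)-r/2$ increases on $[0,\frac12]$,
$$V-\tfrac12\rho\le\mu+g(\mu)-\tfrac12\mu\le\tfrac53\tau.$$
- Suppose $p_{c'}(X)<q'$. Then $c'\ne b$, because $m\ge q>q'$. So $c'=b'$, and the true model earns $V_2$. Moreover $m>q'=m'$, so it also earns the first subject's term, which is at least $g(m)\ge g(q)\ge\frac34V_1$. Hence $V\le\frac43\tau$.

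This proves the table. Now define a function of the four labels:

$$v=\begin{cases}3/4,&c=c',\\2-\min(e,1)/4,&c\ne c',\ K\le3,\\2-e/4,&c\ne c',\ K\ge4.\end{cases}$$

We have $R_K\ge5/3$ for all $K$ and $R_K\ge2$ for $K\ge4$. The table therefore yields

$$V\le v\rho+R_K\xi.\tag{9}$$

*Step 3: if $(b,c)$ and $(b',c')$ are i.i.d. with any distribution, then $Ev\le\frac34R_K$.*

Fix $y_d=\Pr(c=d)$. Because $v$ is constant when $c=c'$, the expectation $Ev$ is affine in the conditional law of $b$ given $c=d$, separately for each $d$. To maximize it, we may thus take $b=\beta(c)$ for a map $\beta$ of $\{1,\dots,K\}$ into itself. We claim that for some $j$,

$$E[(2-v)I(c\ne c')]\ge\tfrac12y_j(1-y_j).\tag{10}$$

- Suppose $\beta$ has a fixed point $j$. Then $e\ge1$ whenever exactly one of $c,c'$ equals $j$. This event has probability $2y_j(1-y_j)$, which gives (10).
- Suppose $\beta$ has no fixed point and $K\le3$. The graph with edges $\{d,\beta(d)\}$ has no isolated vertex, so some $j$ is adjacent to all other vertices. Again $e\ge1$ whenever exactly one of $c,c'$ equals $j$.
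- Suppose $\beta$ has no fixed point and $K\ge4$. The left side of (10) equals $\frac12\sum_dy_dy_{\beta(d)}\ge\frac12\min_dy_d$. Choose $j$ attaining this minimum.

Put $u=1-y_j$. By (10) and the inequality $\sum_{d\ne j}y_d^2\ge u^2/(K-1)$,

$$Ev\le2-\tfrac54\sum_dy_d^2-\tfrac12u(1-u)\le\tfrac34+2u-\frac{3K+2}{4(K-1)}u^2.\tag{11}$$

On $[0,1]$, the right side is maximized at the value of $u$ in Example 2, where it equals $\frac34R_K$.

*Step 4: integration over risk levels.* We have

$$\rho=\int_0^{1/2}I(q>r)\,I(q'>r)\,dr.$$

Conditional on $q>r$ and $q'>r$, the pairs $(b,c)$ and $(b',c')$ remain i.i.d. Step 3 thus gives $E[v\rho]\le\frac34R_KE\rho$. Taking expectations in (9), we obtain $EV\le R_KE\tau$.

**Sharpness in parts 1 and 2.** In Example 2, $b=b'=1$ and $\tau=3/8$. The competitor attains equality in (4). As $\eta\to0$, its value $V$ tends to

- $3/8$ for two subjects in the same group;
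- $7/8$ for one subject in group 1 and one in another group;
- $1$ otherwise.

Thus $V\to v/2$. Both inequalities in (11) are equalities for this population, so $EV/E\tau\to R_K$. Letting $K\to\infty$ gives sharpness in part 2.

**Part 3.** Here $(1-\epsilon)p_d(x)\le w_d(x,x')\le p_d(x)$. Hence

$$\tau\ge(1-\epsilon)\max(m,m'),\qquad V\le\max(m,m')+I(c\ne c')\min(m,m').$$

Two i.i.d. labels differ with probability at most $1-1/K$. Conditioning on $m>r$ and $m'>r$ and integrating over $r$ gives

$$E[I(c\ne c')\min(m,m')]\le(1-1/K)\,E\min(m,m').$$

So $EV\le(2-1/K)\,E\max(m,m')$, which proves the upper bound.

For sharpness, let $X$ be uniform on $[0,1)$. Take $p_1(x)=\epsilon-\eta+\eta x$ and $p_d(x)=\epsilon-2\eta$ for $d\ge2$. These sum to less than one because $\epsilon\le1/K$. Let $s_d(x)$ be the fractional part of $x-(d-1)/K$. Given an event of type $d$ by time $t$, let $T/t$ be uniform on the interval of length $\eta$ starting at $(1-\eta)s_d(x)$. As $\eta\to0$, for $x\ne x'$,

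$$w_d(x,x')\to\epsilon\big(1-\epsilon I(s_d(x')<s_d(x))\big).$$

The true model labels everyone 1 and ranks by $x=s_1(x)$, so $N(M^0)\to\epsilon(1-\epsilon)/2$. For the model $M(d)=1-s_d(X)$, the variable $s_c(X)$ is uniform on $[0,1/K)$. Hence $N(M)\to\epsilon(1-\frac1{2K})$, and the ratio tends to $(2-1/K)/(1-\epsilon)$. ∎

### Proof of Proposition 3

For a rule $y$, let $a(y)=\sum_dE[y_d(X)w_d(X,X')]$. This is $Z$ times the value of $\mathcal A^*$ for any model with that rule.

If $M$ is optimal, its rule $z$ maximizes $\Psi$, because $N(M)\le\Psi(z)$. The linear term in (5) is then nonpositive, so for every rule $y$,

$$a(y)-a(z)\le\langle z,y\rangle-\langle z,z\rangle\le\tfrac14\langle y,y\rangle\le\tfrac14a(y).$$

The second inequality is $\langle z-y/2,z-y/2\rangle\ge0$. The third uses $k_d\le w_d$ and $0\le y_d\le1$.

For sharpness, take Example 1 with small risks such that $g(p_1)=2g(p_d)$ for all $d\ge2$. Condition (1) holds at $z_1=K/(2K-1)$ and $z_d=1/(2K-1)$ for $d\ge2$. Relative to always predicting event 1, this rule has accuracy ratio $(3K-1)/(4K-2)$, which tends to $3/4$. ∎

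### Proof of Proposition 4

*Part 1.* For an explicit population, the weights $w_d$ are rational and computable in polynomial time. A concave quadratic function with rational coefficients can be maximized exactly over a rational polytope in polynomial time [14]. Proposition 1 now gives the first assertion.

By (2), $k_d\le\frac12$. Hence $\langle y-z,y-z\rangle\le\frac12\sum_d(E|y_d-z_d|)^2\le1$ for all rules $y,z$. Put $\Delta_n=\max\Psi-\Psi(z^n)$. The rule $y^n$ maximizes the coefficient of $\gamma$ in (5), and concavity makes this maximum at least $\Delta_n$. Therefore

$$\Delta_{n+1}\le\frac n{n+2}\Delta_n+\frac2{(n+2)^2}.$$

Induction gives $\Delta_n\le2/(n+2)$ for $n\ge1$.

*Part 2.* We reduce from computing the maximum cut $\kappa$ of a simple graph, which is NP-hard [15]. The notation below is local to this proof.

*Step 1: a monotone matrix.* Let the graph have $n$ vertices and $m$ edges. Take four disjoint copies on the vertex set $\{1,\dots,\nu\}$, where $\nu=4n$. Vertex $a$ has copies $a,a+n,a+2n,a+3n$. Let $A$ be the adjacency matrix of this union, and put

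$$H_{ab}=(a-b)^2-A_{ab},\qquad L=\nu^2.$$

The symmetric matrix $H$ has zero diagonal and integer entries in $[0,L]$. Its entries do not decrease as one moves away from the diagonal along a row or column.

Replace each vertex by a block of $\nu^3$ consecutive covariate values. This gives $J=\nu^4$ equally likely values. Extend $H$ blockwise to a $J\times J$ matrix $\tilde H$. For $\ell=1,\dots,L$, let

$$r_\ell(i)=\max\{j\ge i:\tilde H_{ij}<\ell\}.$$

By monotonicity, $r_\ell$ is nondecreasing. Moreover, for $i<j$ we have $j\le r_\ell(i)$ exactly when $\tilde H_{ij}<\ell$.

*Step 2: the event times.* Divide $[0,t]$ into $L+1$ windows, each of length $J+1$. A time $T_i$ falls in each of the first $L$ windows with probability $\nu^{-3}$. Otherwise it is uniform on the last window.

Within window $\ell\le L$, it takes one of the two positions

$$i\qquad\text{or}\qquad r_\ell(i)+\frac i{J+1},$$

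with equal probabilities, plus an independent uniform variable on $[0,\frac1{J+1})$. The resulting $2J$ intervals are disjoint. Both positions increase with $i$, so the distribution functions $G_i$ of the times satisfy $G_1\ge\dots\ge G_J$.

Let $i<j$, take $T_i,T_j$ independent, and suppose both fall in window $\ell\le L$. Then $T_j<T_i$ exactly when $j$ takes its first position, $i$ takes its second, and $j\le r_\ell(i)$. This has probability $\frac14I(\tilde H_{ij}<\ell)$. Taken together, the other combinations of windows favor neither order. Consequently,

$$\Pr(T_i<T_j)-\Pr(T_j<T_i)=\nu^{-6}\sum_{\ell=1}^L\Big(1-\tfrac12I(\tilde H_{ij}<\ell)\Big)=\frac{L+\tilde H_{ij}}{2\nu^6}.$$

Set $F_1(\cdot|i)=F_2(\cdot|i)=G_i/2$. Then $w_d(i,j)=\frac12-\frac14\Pr(T_j<T_i)$ for independent times, and

$$k_d(i,j)=\frac38-\frac{L\,I(i\ne j)+\tilde H_{ij}}{16\nu^6}.$$

*Step 3: the objective.* Write $z_1(i)=(1+s_i)/2$ and $z_2(i)=(1-s_i)/2$, with $s_i\in[-1,1]$. Let $\bar s_a$ be the mean of $s$ on block $a$, and put $\Sigma=\sum_a\bar s_a$. Substitution gives $\Psi=\Psi_0+Q(s)/(64\nu^8)$, where $\Psi_0$ is a rational constant computable in polynomial time and

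$$Q(s)=-\bar s^{\top}A\bar s-2\Big(\sum_aa\bar s_a\Big)^2+\Big[2\Sigma\sum_aa^2\bar s_a-(6\nu^6-\nu^2)\Sigma^2\Big]-\frac1J\sum_is_i^2.$$

The first term is affine in each coordinate, so its maximum over the cube is attained at a sign vector. That maximum is $Q_0=16\kappa-8m$. The bracket is at most $2\nu^3|\Sigma|-\nu^6\Sigma^2\le1$. Hence $\max Q\le Q_0+1$.

Conversely, let $\sigma\in\{\pm1\}^n$ be a maximum cut, and take $s$ constant on blocks with $\bar s=(\sigma,-\sigma,-\sigma,\sigma)$. Then $\Sigma=\sum_aa\bar s_a=0$, so $Q(s)=Q_0-1$. Thus $|\max Q-Q_0|\le1$.

*Step 4: enforcing (NC).* So far all risks at time $t$ are tied. Multiply both CIFs of value $i$ by $1-i\eta$, where $\eta=1/(64\nu^{12})$, and put the remaining probability after $t$. The risks now decrease strictly in $i$, and the CIFs remain ordered, so (NC) holds.

Each $w_d$ and $k_d$ changes by at most $J\eta$. Hence $\Psi$ changes by at most $\frac32J\eta=\frac32/(64\nu^8)$. By Proposition 1, the perturbed population satisfies

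$$\big|64\nu^8(Z\cdot\mathcal{JC}^*-\Psi_0)-(16\kappa-8m)\big|\le\tfrac52.$$

This determines the integer $\kappa$. The population is explicit and can be constructed in polynomial time. ∎

### Proof of Proposition 5

The true model given a subvector is itself a model, so the upper bound follows from Proposition 2.

For sharpness, add a binary covariate $B$ to Example 2. It is zero in group 1 and equals one with probability $4\eta$ in every other group. Set $p_1=(1-B)/2$ and leave the other risks unchanged. The population satisfies (FG).

Given $G$ alone, the risk of event 1 is $1/2$ in group 1 and $1/2-2\eta$ elsewhere. The true model given $G$ therefore uses the label $G$ and ranks group $d$ first for event $d$. It is the competitor of Example 2.

On pairs with $B=B'=0$, the weights are those of Example 2, and the true model given $(G,B)$ agrees with the true model there. The remaining pairs have probability at most $8\eta$, and all weights are at most one. The two numerators thus tend to $\frac3{16}R_K$ without $B$ and $\frac3{16}$ with $B$. The denominators are equal, so the ratio tends to $R_K$. ∎
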